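\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,parskip}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cW}{{\mathcal W}_1}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\range}{\operatorname{range}}

\begin{document}
\title{Steering decentralized Nash equilibria\\ to a target distribution under nonlinear interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We design terminal costs that lead noncooperative agents from a distribution with finite second moment to a prescribed one. The model is linear-quadratic, with added nonlinear interactions that need not be small, monotone or derived from a potential. The added drift is Lipschitz, sublinear and enters through the control channel; the added cost is subquadratic. We assume the Gramian conditions that Chen, Georgiou and Pavon used for the linear model. For any noise channel, and any target that an isolated agent can reach with finite energy, we give an explicit $N$-dependent cost with two properties when $N$ is large: the $N$-agent game has a Nash equilibrium in decentralized, randomized open-loop strategies, and every such equilibrium ends within root-mean-square kernel distance $O(N^{-1/2})$ of the target. When the noise enters through the control channel, or is absent, we determine exactly which targets are attained by mean-field equilibria. A cost that is discontinuous in the distribution then makes all mean-field equilibria attain the target.
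\end{abstract}

\section{Introduction}
A mean-field game (MFG) describes many identical agents, each of whom minimizes an individual cost and feels the others through their empirical distribution. A planner who wants such a population to end in a given distribution cannot dictate the controls, but may be able to levy a terminal cost. Two questions arise. Which distributions can be obtained in this way? And can the outcome be made independent of the equilibrium that the agents happen to play? The second question matters because a game without monotonicity may have many equilibria, and the equilibria of a finite population need not lie near the one the planner had in mind.

MFGs go back to Huang, Malham\'e and Caines \cite{HMC} and to Lasry and Lions \cite{LL}. Prescribing the terminal distribution is the planning problem of Lions. It has been treated under monotonicity or variational assumptions \cite{ACC,Por,GMST,OPS}, and with path-dependent incentives \cite{RTTY}. Our starting point is the theorem of Chen, Georgiou and Pavon \cite{CGP}. They consider linear agents coupled through their mean, with noise in the control channel and an invertible ``coupled'' Gramian. From a Schr\"odinger bridge they construct a terminal cost for which one mean-field equilibrium ends at the target. They leave open whether uniqueness requires the cost to depend on the distribution, and they defer the case of distinct noise and control channels. The closest later result is that of Bayraktar, Ding and Horikawa \cite{BDH}, who solve the planning problem for kinetic agents and approximate it by penalized MFGs. They allow a nonlinear Lipschitz drift whose growth is uniform in the distribution, which excludes the linear coupling of \cite{CGP}, and they require an initial density with Gaussian tails. The proofs in both works concern the limiting model.

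The present paper strengthens the theorem of \cite{CGP} in its hypotheses and in its conclusion. We allow nonlinear interactions of any strength, subject to the structural and growth conditions of Section \ref{sec:formulation}. For any noise channel and any reachable target, we give a terminal cost for which the game with $N$ agents, $N$ large, has an exact decentralized Nash equilibrium, and \emph{every} such equilibrium reaches the target at the sampling rate (Theorem \ref{thm:finite}). Suitable limits of these equilibria solve the planning problem (Theorem \ref{thm:limit}). If the noise enters through the control channel, the attainable targets are exactly those with finite second moment and finite entropy; without noise, a finite second moment suffices (Theorem \ref{thm:onto}). This contains the existence theorem of \cite{BDH} as well, with only a second moment required of the initial law. Finally, we answer the uniqueness question of \cite{CGP}: their cost has a unique equilibrium, while there is a Gaussian problem in which no distribution-independent cost reaches the target with a unique equilibrium.

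Several ingredients are borrowed. Penalization of the terminal constraint appears in \cite{ACC,Por}, and the kernel discrepancy of \cite{Gre} was used as a terminal penalty in potential MFGs by Nakano \cite{Nak}. Averaging the Nash inequalities over well-chosen deviations is familiar from bounds on the price of anarchy \cite{Rou}. The passage to the limit follows the compactness method of \cite{Fis,Lac} and the pathwise viewpoint of \cite{Tan}. Separating the mean from the fluctuations is the idea of \cite{CGP}. What we add is a penalty whose gain increases near the target, and an estimate that uses the coupled Gramian in place of monotonicity.

Section \ref{sec:formulation} states the problem and Section \ref{sec:approach} solves it for a finite population. Section \ref{sec:limit} passes to the mean-field limit. Section \ref{sec:onto} treats matched noise and zero noise, and Section \ref{sec:linear} returns to the linear model. Two examples are given in Section \ref{sec:examples}, and open questions in Section \ref{sec:conclusion}.

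\section{Problem formulation}\label{sec:formulation}
Consider $N$ agents with dynamics
\begin{equation}\label{eq:dyn}
dx_i=\Big(Ax_i+\frac1{N-1}\sum_{j\ne i}\bar Ax_j+Bb(t,x_i,\mu^N_t)+Bu_i\Big)dt+\sigma\,dw_i,\qquad x_i(0)=x_0^i,
\end{equation}
where $x_i\in\mR^n$, $u_i\in\mR^m$ and $\mu^N_t=\frac1N\sum_j\delta_{x_j(t)}$. The initial states have a common law $\rho_0$ with finite second moment. With $\bar x=\frac1N\sum_jx_j$, agent $i$ minimizes
\begin{equation}\label{eq:cost}
J_i=\mE\Big\{\int_0^1\Big(\tfrac12|u_i|^2+\tfrac12|x_i-\bar x|_Q^2+f(t,x_i,\mu^N_t)\Big)dt+g(x_i(1),\mu^N_1)\Big\}.
\end{equation}
The matrices $A,\bar A,B,\sigma$ and $Q\succeq0$ are continuous in time. Let $\Phi$ and $\bar\Phi$ be the transition matrices of $A$ and $A+\bar A$. For $h\in L^2=L^2([0,1];\mR^m)$ put
\[
Lh=\int_0^1\Phi(1,t)Bh\,dt,\qquad \bar Lh=\int_0^1\bar\Phi(1,t)Bh\,dt .
\]
We assume throughout that the reachability Gramian $M=LL^*$ is invertible. The coupled Gramian of \cite{CGP} is
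\[
\bar M=\bar LL^*=\int_0^1\bar\Phi(1,t)BB^\top\Phi(1,t)^\top dt .
\]

Write $\bar x_\mu$ for the mean of $\mu$, $|\mu|=\int|x|\,d\mu$, and $\cW$ for the Wasserstein distance of order one, which is the metric we use on distributions. For $s\ge1$, the symbol $o(s^k)$ denotes a quantity whose size is at most $\eta s^k+C_\eta$ for every $\eta>0$, uniformly in the other variables. In particular, constants are $o(s^k)$.

The functions $b$ and $f$ are Borel. We assume that $b$ is Lipschitz in $(x,\mu)$ uniformly in $t$, that $f$ is continuous in $(x,\mu)$, and that $f=o\big((1+|x|+|\mu|)^2\big)$. Unless stated otherwise, we also assume one of the following.
\begin{itemize}
\item[(A)] $b=o(1+|x|+|\mu|)$, and $\bar M$ is invertible.
\item[(B)] $b(t,0,\mu)=o(1+|\mu|)$, $\bar A=0$ and $Q=0$.
\end{itemize}
The model of \cite{CGP} is case (A) with $b=f=0$ and $\sigma=B$. Case (B) permits linear growth of $b$ in $x$, and includes the model of \cite{BDH}.

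A \emph{strategy} is a triple $(x_0,w,u)$ on some filtered probability space. Here $x_0\sim\rho_0$ is known at time zero, $w$ is a Brownian motion of the filtration, and $u$ is progressively measurable with $\|u\|^2:=\mE\int_0^1|u|^2dt<\infty$. We usually call the strategy $u$. Different agents use independent triples. Strategies are thus \emph{decentralized}: an agent may use its own initial state, its own noise and private randomization. A profile $(u_1,\dots,u_N)$ is an $\varepsilon$-Nash equilibrium if no agent can lower its cost by more than $\varepsilon$ by changing its strategy. It is a Nash equilibrium if $\varepsilon=0$.

In the limiting model one freezes a continuous flow $\mu=(\mu_t)_{0\le t\le1}$ and considers
\begin{align}
dx&=\big(Ax+\bar A\bar x_{\mu_t}+Bb(t,x,\mu_t)+Bu\big)dt+\sigma\,dw,\qquad x(0)=x_0,\label{eq:frozen}\\
I_\mu(u)&=\mE\int_0^1\Big(\tfrac12|u|^2+\tfrac12|x-\bar x_{\mu_t}|_Q^2+f(t,x,\mu_t)\Big)dt .\nonumber
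\end{align}
Suppose that $x(t)\sim\mu_t$ for all $t$. We call $(\mu,u)$ a \emph{mean-field equilibrium} for $g$ if $u$ minimizes $I_\mu+\mE g(x(1),\mu_1)$ and the minimum is finite. The value $+\infty$ is allowed for $g$, and an expectation is $+\infty$ when the positive part is not integrable. We call $(\mu,u)$ a \emph{planning equilibrium} for a target $\rho_1$ if $\mu_1=\rho_1$ and $u$ minimizes $I_\mu$ among the strategies with $x(1)\sim\rho_1$.

A target $\rho_1$ is \emph{reachable} if some strategy $\hat u$ steers an isolated agent to it:
\begin{equation}\label{eq:free}
d\hat z=(A\hat z+B\hat u)dt+\sigma\,dw,\qquad \hat z(0)=x_0,\qquad \hat z(1)\sim\rho_1 .
\end{equation}
The terminal law of \eqref{eq:frozen} is always reachable, by
\begin{equation}\label{eq:convert}
\hat u=u+b(t,x,\mu_t)+L^*M^{-1}\int_0^1\Phi(1,s)\bar A\bar x_{\mu_s}ds .
\end{equation}
Reachability is therefore necessary for an equilibrium of either kind to end at $\rho_1$.

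\begin{problem}\label{pro:main}
Given a reachable $\rho_1$, find terminal costs for which the game \eqref{eq:dyn}--\eqref{eq:cost} has a Nash equilibrium for all large $N$, and $\mu^N_1$ tends to $\rho_1$ whichever equilibria are played.
\end{problem}

\section{General approach and solution}\label{sec:approach}
Fix a reachable $\rho_1$ and a strategy $\hat u$ as in \eqref{eq:free}. Let $\kappa$ be the feature map of the Gaussian kernel, a Hilbert-valued map with $\langle\kappa(x),\kappa(y)\rangle=e^{-|x-y|^2/2}$. It is bounded and $1$-Lipschitz. Put $\chi=1$ in case (A) and $\chi=0$ in case (B), and define
\[
\Theta(x)=(\chi x,\kappa(x))-\int(\chi y,\kappa(y))\,\rho_1(dy),\qquad \Theta(\mu)=\int\Theta\,d\mu,\qquad D(\mu)=|\Theta(\mu)| .
\]
Both maps $\Theta$ are Lipschitz. Explicitly,
\[
D(\mu)^2=\chi|\bar x_\mu-\bar x_{\rho_1}|^2+\iint e^{-|x-y|^2/2}(\mu-\rho_1)(dx)(\mu-\rho_1)(dy).
\]
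This vanishes only at $\mu=\rho_1$, since the Gaussian has a positive Fourier transform. Our terminal cost is
\begin{equation}\label{eq:toll}
g_\tau(x,\mu)=K\Big(1+\frac1{D(\mu)^2+\tau}\Big)\langle\Theta(x),\Theta(\mu)\rangle .
\end{equation}
It satisfies
\begin{equation}\label{eq:identities}
\int g_\tau(\cdot,\mu)\,d\rho_1=0,\qquad \int g_\tau(\cdot,\mu)\,d\mu=KD(\mu)^2+\frac{KD(\mu)^2}{D(\mu)^2+\tau}.
\end{equation}
A population that misses the target by more than $\sqrt\tau$ thus pays at least $K/2$ per head, whereas an independent sample from $\rho_1$ pays nothing on average. We will show that an agent can imitate such a sample at a price that does not grow with $K$.

Throughout this section,
\begin{equation}\label{eq:parameters}
K\ge K_0,\qquad K^3/N\le\tau\le1,\qquad \delta:=K/\sqrt{N\tau},
\end{equation}
so that $N^{-1/2}\le\delta\le K^{-1/2}$. The threshold $K_0\ge2$ will be enlarged finitely many times. It depends only on the model, $\rho_0$ and $\hat u$, and so do the constants $c,C,C_\eta$. We write $|\cdot|_*$ for the supremum norm in time and $\|\cdot\|_2$ for the root mean square of a random variable.

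\subsection{Dependence on the inputs}
Record a strategy by its \emph{input} $\omega=(x_0,\bw,\bu)$, where
\[
\bw(t)=\Big(w(t),\int_0^t\sigma\,dw\Big),\qquad \bu(t)=\int_0^t(u,Bu)\,ds .
\]
Inputs lie in the Banach space $\Omega$ of triples made of a vector and two continuous paths starting at zero, with norm $|\omega|=|x_0|+|\bw|_*+|\bu|_*$. Put $\cE(\bu)=\frac12\int|u|^2dt$ if $\bu$ has the above form, and $\cE(\bu)=+\infty$ otherwise. The sublevel sets of $\cE$ are compact.

Costs depend on a strategy only through the law of its input. These laws form a set $\cS$, described by three conditions: $(x_0,\bw)$ has its prescribed law, the increments of $\bw$ are independent of the past of $\omega$, and $\mE\cE<\infty$. The first two conditions are convex and closed. Hence
\[
\cS_\varrho=\{P\in\cS:\|u\|\le\varrho\}
\]
is convex and weakly compact. Moreover $\mE|\omega|^2\le C(1+\|u\|^2)$, so functions of subquadratic growth are uniformly integrable over $\cS_\varrho$.

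In integral form, \eqref{eq:dyn} is a deterministic equation with Lipschitz coefficients, driven by $\omega_1,\dots,\omega_N$. Compare two families of inputs, the second marked by primes. Gronwall's inequality, applied first to the average over the agents and then to each agent, gives
\begin{subequations}\label{eq:path}
\begin{align}
|x_i-x_i'|_*&\le C\Big(|\omega_i-\omega_i'|+\frac1N\sum_j|\omega_j-\omega_j'|\Big),\\
\sup_t\cW(\mu^N_t,\mu'^N_t)&\le\frac CN\sum_j|\omega_j-\omega_j'|,\label{eq:pathW}\\
|x_i|_*&\le C\Big(1+|\omega_i|+\frac1N\sum_j|\omega_j|\Big).
\end{align}
\end{subequations}
For a profile of strategies set
\[
S^2=1+\frac1N\sum_i\|u_i\|^2 .
\]
The inputs are independent. The Efron--Stein inequality and \eqref{eq:pathW} therefore give, for every $1$-Lipschitz map $\Psi$ from distributions to a separable Hilbert space,
\begin{equation}\label{eq:ES}
\|\Psi(\mu^N_t)-\mE\Psi(\mu^N_t)\|_2\le CS/\sqrt N .
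\end{equation}

\subsection{A unilateral deviation}
Fix any profile, and introduce the deterministic functions
\[
y(t)=\mE\bar x(t),\qquad \beta(t,x)=\mE b(t,x,\mu^N_t).
\]
Let $v$ be a strategy, realized independently of the entire profile, such that $\|v\|\le C_1S$ and
\begin{equation}\label{eq:z}
dz=(Az+\bar Ay+Bv)dt+\sigma\,dw,\qquad z(0)=x_0,\qquad z(1)\sim\rho_1 .
\end{equation}
In this subsection constants may also depend on $C_1$. Suppose that agent $i$ alone switches to
\begin{equation}\label{eq:deviation}
u'=v-\beta(t,z),
\end{equation}
with input $\omega'$. Primes denote the resulting system, which depends on $i$.

We have $\||z|_*\|_2+\|u'\|\le CS$. Since $\|u_i\|\le\sqrt NS$, the numbers $d_i=N^{-1}\|\omega_i-\omega'\|_2$ satisfy
\begin{equation}\label{eq:di}
d_i\le CS/\sqrt N,\qquad \frac1N\sum_id_i\le CS/N .
\end{equation}
By \eqref{eq:pathW}, $\|\sup_t\cW(\mu^N_t,\mu'^N_t)\|_2\le Cd_i$. Together with \eqref{eq:ES}, this gives $\|\bar x'(t)-y(t)\|_2\le CS/\sqrt N$. Next,
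\[
\frac d{dt}(x_i'-z)=A(x_i'-z)+\bar A\Big(\bar x'-y+\frac{\bar x'-x_i'}{N-1}\Big)+B\big(b(t,x_i',\mu'^N_t)-\beta(t,z)\big).
\]
The last bracket is bounded by
\[
C|x_i'-z|+C\cW(\mu'^N_t,\mu^N_t)+|b(t,z,\mu^N_t)-\beta(t,z)| .
\]
As $z$ is independent of $\mu^N$, we may apply \eqref{eq:ES} to the final term conditionally on $z$. Gronwall's inequality then yields $\||x_i'-z|_*\|_2\le CS/\sqrt N$.

To estimate the terminal cost, write $g_\tau(x,\mu)=\langle\Theta(x),\Gamma(\Theta(\mu))\rangle$ with $\Gamma(\xi)=K\xi+K\xi/(|\xi|^2+\tau)$. Then $|\Gamma(\xi)|\le K(|\xi|+\tau^{-1/2})$, and $\Gamma$ is Lipschitz with constant $2K/\tau$. The variable $\Theta(z(1))$ is centered and independent of $\mu^N_1$. Hence
\begin{align*}
\mE g_\tau(x_i'(1),\mu'^N_1)
&=\mE\big\langle\Theta(x_i'(1))-\Theta(z(1)),\Gamma(\Theta(\mu'^N_1))\big\rangle\\
&\quad+\mE\big\langle\Theta(z(1)),\Gamma(\Theta(\mu'^N_1))-\Gamma(\Theta(\mu^N_1))\big\rangle\\
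&\le\frac{CKS}{\sqrt N}(S+\tau^{-1/2})+\frac{CK}\tau d_i .
\end{align*}
Averaging over $i$, and using \eqref{eq:di} and $\tau\le1\le N\tau$, we arrive at the following.

\begin{prop}\label{prop:deviation}
Under the deviation \eqref{eq:deviation}, the quantities $|x_i'-z|_*$, $|\bar x'(t)-y(t)|$ and $\sup_t\cW(\mu^N_t,\mu'^N_t)$ have root mean square at most $CS/\sqrt N$, for all $i$ and $t$. The average over $i$ of the deviating agent's expected terminal cost is at most $C\delta S^2$.
\end{prop}

\subsection{Accuracy of the equilibria}\label{sec:accuracy}
Now let the profile be an $\varepsilon$-Nash equilibrium with $\varepsilon\le1$. Write $D=D(\mu^N_1)$ and
\[
\Delta^2=\mE D^2,\qquad \Lambda=\mE\frac{D^2}{D^2+\tau}.
\]
Note that $\Delta\le CS$. By \eqref{eq:identities} and the growth of $f$,
\begin{equation}\label{eq:lower}
\frac1N\sum_iJ_i\ge\tfrac12(S^2-1)+K\Delta^2+K\Lambda-o(S^2).
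\end{equation}
We claim that, for some $c>0$,
\begin{equation}\label{eq:key}
cS^2+(K-C)\Delta^2+K\Lambda\le CS\Delta+C\delta S^2+o(S^2).
\end{equation}

In case (B), take $v=\hat u$, so that $z=\hat z$. Then $|\beta(t,z)|\le C|z|+o(S)$, and the running cost of the deviating agent is $o(S^2)$. The Nash inequalities, averaged over $i$, together with \eqref{eq:lower} and Proposition \ref{prop:deviation}, give \eqref{eq:key}.

In case (A), resisting the drift $\bar Ay$ may cost a large multiple of $S^2$, so this choice fails. Instead, the deviating agent will copy the mean control and discard part of its useless component. Decompose
\[
\bar u:=\frac1N\sum_i\mE u_i=L^*p+r,\qquad p\in\mR^n,\quad Lr=0,
\]
and put $V^2=S^2-1-\|\bar u\|^2\ge0$. Averaging \eqref{eq:dyn} gives
\[
\dot y=(A+\bar A)y+B(\bar u+\bar b),\qquad \bar b:=\frac1N\sum_i\mE b(t,x_i,\mu^N_t)=o(S).
\]
Consequently
\[
y(1)=\bar\Phi(1,0)\bar x_{\rho_0}+\bar Mp+\bar L(r+\bar b).
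\]
Since $|y(1)-\bar x_{\rho_1}|\le\Delta$ and $\bar M$ is invertible, $|p|\le C(\Delta+\|r\|)+o(S)$. Substitute this in $S^2=1+V^2+\|L^*p\|^2+\|r\|^2$ and absorb the term $o(S^2)$. We get
\begin{equation}\label{eq:coercive}
S^2\le C\big(1+V^2+\|r\|^2+\Delta^2\big).
\end{equation}

For $0<\theta\le1$, choose
\[
v=\hat u+\bar u+\bar b-\theta r+e,\qquad e=L^*M^{-1}\big(\Phi(1,0)\bar x_{\rho_0}-y(1)\big).
\]
Then $\|e\|\le C(1+\Delta)$ and $\|v\|\le CS$. The equation in \eqref{eq:z} has the solution
\[
z(t)=\hat z(t)+y(t)-\Phi(t,0)\bar x_{\rho_0}+\int_0^t\Phi(t,s)B(e-\theta r)\,ds .
\]
In particular $z(1)=\hat z(1)\sim\rho_1$, so Proposition \ref{prop:deviation} applies. As $\|\beta(\cdot,z)\|=o(S)$, we obtain
\begin{align*}
\|u'-(\bar u-\theta r)\|&\le C\Delta+o(S),\\
\Big\|x_i'-\bar x'+\theta\int_0^{\cdot}\Phi(\cdot,s)Br\,ds\Big\|&\le C\Delta+C\delta S+o(S).
\end{align*}
Expand the squares and use $\langle\bar u,r\rangle=\|r\|^2$. The running cost of the deviating agent is then at most
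\[
\tfrac12\|\bar u\|^2-\theta\|r\|^2+C\theta^2\|r\|^2+CS\Delta+C\delta S^2+o(S^2).
\]
Fix $\theta$ so that $C\theta\le\frac12$. Comparison with \eqref{eq:lower} gives
\[
\tfrac12V^2+\tfrac\theta2\|r\|^2+K\Delta^2+K\Lambda\le CS\Delta+C\delta S^2+o(S^2),
\]
and \eqref{eq:key} follows from \eqref{eq:coercive}.

The three terms on the right of \eqref{eq:key} are at most $\frac c4S^2+C\Delta^2$, $\frac c4S^2$ and $\frac c4S^2+C$, respectively; the second bound uses $\delta\le K_0^{-1/2}$. For $K_0$ large it follows that $\frac c4S^2+K\Lambda\le C$, and hence
\begin{equation}\label{eq:apriori}
S\le C,\qquad \Lambda\le\tfrac14 .
\end{equation}
The event $\{D^2\le\tau\}$ thus has probability at least $\frac12$. Put $\xi=\Theta(\mu^N_1)$. On this event, $|\mE\xi|\le\sqrt\tau+|\xi-\mE\xi|$, so \eqref{eq:ES} gives $|\mE\xi|\le\sqrt\tau+C/\sqrt N$. Since $\tau\ge K_0^3/N$,
\begin{equation}\label{eq:rate}
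\mE D^2=|\mE\xi|^2+\|\xi-\mE\xi\|_2^2\le2\tau+C/N\le3\tau .
\end{equation}

\subsection{Existence of an equilibrium}
Best responses need not preserve any of the sets $\cS_\varrho$. We will remove their linear part before applying a fixed-point theorem. In this subsection only, the constants implicit in $o(\cdot)$ may depend on $N,K,\tau$. The constants $C$ still do not.

The cost of agent $1$, apart from its control energy, is a continuous function on $\Omega^N$. It has the form $q+\ell$, where $q$ is a continuous quadratic form and $\ell=o\big((1+\sum_j|\omega_j|)^2\big)$. In case (B) take $q=0$, since $g_\tau$ is bounded. In case (A), let $x_j^\circ$ solve \eqref{eq:dyn} with $b=0$. Then $|x_j-x_j^\circ|_*=o(1+\sum_k|\omega_k|)$, and we may take
\[
q=\frac12\int_0^1|x_1^\circ-\bar x^\circ|_Q^2\,dt+K\,x_1^\circ(1)\cdot\bar x^\circ(1).
\]
Up to terms free of $\omega_1$, we have $q=q_1(\omega_1)+\sum_{j\ge2}q_2(\omega_1,\omega_j)$ with $q_2$ bilinear. When only $\omega_1$ is nonzero, $|x_1^\circ(1)|\le C|\omega_1|$ and $|\bar x^\circ(1)|\le C|\omega_1|/N$. Thus $q_1(\omega)\ge-CK|\omega|^2/N$. As $K/N\le K_0^{-2}$, for $K_0$ large we have
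\begin{equation}\label{eq:own}
\cE(\bu)+q_1(\omega)\ge\tfrac12\cE(\bu)-|x_0|^2-|\bw|_*^2 .
\end{equation}

If all other agents use $P\in\cS$, agent $1$ chooses $P'\in\cS$ to minimize
\[
G(P',P)=\int(\cE+q_1)\,dP'+(N-1)\int q_2\,d(P'\otimes P)+\int\ell\,d(P'\otimes P^{\otimes(N-1)}).
\]
This is affine in $P'$. The first term is lower semicontinuous by \eqref{eq:own}, because the law of $(x_0,\bw)$ is fixed. The other two are jointly continuous on $\cS_\varrho\times\cS_\varrho$ by uniform integrability; note that $q_2$ has bounded second moment under the product laws.

For $h\in L^2$, let $\iota h=(0,0,\int_0^\cdot(h,Bh)\,ds)\in\Omega$. The operator $\iota$ is compact. By \eqref{eq:own}, the quadratic form $\mathfrak a(h)=\frac12\|h\|^2+q_1(\iota h)$ is at least $\frac14\|h\|^2$. Define $Th$ to be the minimizer of
\[
h'\mapsto\mathfrak a(h')+(N-1)q_2(\iota h',\iota h).
\]
Then $T$ is a compact linear operator on $L^2$. Let $u,u'$ be the controls of $P,P'$, and let $\bar u=\mE u$. The expectations of the terms of $q$ that involve $x_0$ or $\bw$ grow at most linearly in $\|u\|+\|u'\|$. Completing the square therefore gives
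\[
G(P',P)=\mE\,\mathfrak a(u'-T\bar u)-\mathfrak a(T\bar u)+o\big((1+\|u\|+\|u'\|)^2\big).
\]
Hence every $P'$ that does at least as well as the deterministic control $T\bar u$ satisfies
\begin{equation}\label{eq:response}
\|u'-T\bar u\|=o(1+\|u\|).
\end{equation}
It follows that the set $\cB(P)$ of best responses is nonempty, convex and compact, and that $\cB$ has a closed graph over each $\cS_\varrho$.

We next show that $I-T$ is invertible. In case (B), $T=0$. In case (A), suppose that $Th=h$. When every input equals $\iota h$, all the paths $x_j^\circ$ coincide and end at $\bar Lh$. In particular, the tracking cost has zero first variation. Adding $\iota h'$ to the first input changes $x_1^\circ(1)+\bar x^\circ(1)$ by $L_Nh'$, where $\|L_N-L\|\le C/N$ by \eqref{eq:path}. The first-order condition is thus $h=-KL_N^*\bar Lh$. Applying $\bar L$ gives
\[
(K^{-1}I+\bar LL_N^*)\,\bar Lh=0 .
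\]
The matrix in parentheses is within $C/K$ of $\bar M$, so it is invertible for $K_0$ large. Hence $\bar Lh=0$ and $h=0$. The Fredholm alternative now shows that $I-T$ is invertible.

Write $P+h$ for the strategy obtained by adding the deterministic control $h$ to $P$. Given $P^\circ\in\cS_\varrho$ with mean control $\bar u^\circ$, set
\[
h=(I-T)^{-1}T\bar u^\circ,\qquad P=P^\circ+h .
\]
The map $P^\circ\mapsto\bar u^\circ$ is continuous into $L^2$ with its weak topology, so $P^\circ\mapsto h$ is continuous in norm. The mean control of $P$ satisfies $T\bar u=h$. By \eqref{eq:response}, the correspondence
\[
P^\circ\mapsto\cB(P)-h
\]
maps $\cS_\varrho$ into itself when $\varrho$ is large. Its values are nonempty and convex, and its graph is closed. The Kakutani--Fan--Glicksberg theorem \cite{Gli} provides a fixed point, at which $P\in\cB(P)$. With \eqref{eq:apriori} and \eqref{eq:rate}, this solves Problem \ref{pro:main}.

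\begin{thm}\label{thm:finite}
Assume the hypotheses of Section \ref{sec:formulation}, with (A) or (B) and any $\sigma$, and let $\rho_1$ be reachable. There are constants $K_0$ and $C$ such that the following holds whenever $K\ge K_0$ and $K^3/N\le\tau\le1$. The $N$-agent game with terminal cost \eqref{eq:toll} has a symmetric Nash equilibrium in decentralized strategies. Every decentralized $\varepsilon$-Nash equilibrium with $\varepsilon\le1$, symmetric or not, satisfies
\[
\mE D(\mu^N_1)^2\le3\tau,\qquad \frac1N\sum_i\|u_i\|^2\le C .
\]
In particular, $\tau=K^3/N$ gives $\mE D(\mu^N_1)^2\le3K^3/N$.
\end{thm}

\begin{remark}
Sets of distributions with bounded second moments are $\cW$-compact, so $\mE\cW(\mu^N_1,\rho_1)\to0$ as $\tau\to0$. The order $1/N$ cannot be improved in general. Indeed, if $\bar A=0$ and $b=0$, the terminal states in a symmetric equilibrium are independent samples from one law $\nu_N$. Then $N\,\mE D(\mu_1^N)^2$ is at least the variance of $\kappa$ under $\nu_N$, which has a positive limit unless $\rho_1$ is a point mass.
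\end{remark}

\begin{remark}
The planner need not compute an equilibrium or a bridge, since \eqref{eq:toll} depends on the model only through $\chi$ and the threshold $K_0$. In exchange, the cost is steep near the target: its slope in $x$ can be of order $K/\sqrt\tau$.
\end{remark}

\section{Mean-field limit}\label{sec:limit}
Fix $K\ge K_0$, and let $\tau_N\to0$, $N\tau_N\to\infty$ and $\varepsilon_N\to0$. Then $\delta\to0$. For each large $N$, take an $\varepsilon_N$-Nash equilibrium for $g_{\tau_N}$. We show that its limit points are planning equilibria.

By \eqref{eq:apriori}, the average of the agents' input laws stays in one set $\cS_\varrho$. Along a subsequence it converges to some $P\in\cS$, with control $u$. By independence, $\nu^N=\frac1N\sum_i\delta_{\omega_i}$ converges weakly in probability to $P$. Its expected second moment is bounded, so $\mE\cW(\nu^N,P)\to0$.

Picard iteration gives a unique flow $\mu$ such that the solution of \eqref{eq:frozen} under $P$ has marginals $\mu_t$. Let $X(\omega)$ be the solution map of \eqref{eq:frozen} for this flow. It is Lipschitz, so
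\[
\cW(\mu^N_t,\mu_t)\le\frac1N\sum_i|x_i(t)-X(\omega_i)(t)|+C\cW(\nu^N,P).
\]
Gronwall's inequality yields
\[
\frac1N\sum_i|x_i-X(\omega_i)|_*+\sup_t\cW(\mu^N_t,\mu_t)\le C\cW(\nu^N,P)+\frac CN\Big(1+\int|\omega|\,d\nu^N\Big),
\]
and the right side tends to zero in mean. By \eqref{eq:rate}, $\mu_1=\rho_1$.

If $i$ is drawn uniformly, $(\omega_i,x_i,\mu^N)$ thus converges in law to $(\omega,X(\omega),\mu)$. The energy and tracking costs are nonnegative and lower semicontinuous. The integral of $f$ is continuous and uniformly integrable. The average terminal cost is nonnegative by \eqref{eq:identities}. Therefore
\begin{equation}\label{eq:liminf}
I_\mu(u)\le\liminf_N\frac1N\sum_iJ_i .
\end{equation}

Let $u^*$ be any strategy whose state $x^*$ in \eqref{eq:frozen} ends with law $\rho_1$. In \eqref{eq:z}, take
\[
v=u^*+b(t,x^*,\mu_t)+L^*M^{-1}\int_0^1\Phi(1,s)\bar A\big(\bar x_{\mu_s}-y(s)\big)ds .
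\]
Then $z-x^*$ is deterministic, vanishes at $t=1$, and tends uniformly to zero. Also $\beta(t,x)\to b(t,x,\mu_t)$ uniformly, so the deviation \eqref{eq:deviation} satisfies $\|u'-u^*\|\to0$. By Proposition \ref{prop:deviation}, uniformly in $i$, we have $x_i'\to x^*$ and $\bar x'\to\bar x_\mu$ in mean square, and $\mu'^N\to\mu$ in probability. The running cost of the deviating agent thus tends to $I_\mu(u^*)$, while its average terminal cost is at most a constant times $\delta$. The Nash inequalities and \eqref{eq:liminf} give $I_\mu(u)\le I_\mu(u^*)$.

The argument of Section \ref{sec:accuracy} also applies directly to the limiting model. Let $g_0$ be \eqref{eq:toll} with $\tau=0$, defined for $\mu\ne\rho_1$. Suppose that $(\mu,u)$ is a mean-field equilibrium with $\mu_1\ne\rho_1$ and terminal cost $g_0(\cdot,\mu_1)$. Repeat that argument with $\mu$ in place of $\mu^N$ and with $S^2=1+\|u\|^2$. The deviation \eqref{eq:deviation} now produces exactly the state $z$, whose expected terminal cost is zero by \eqref{eq:identities}. Hence \eqref{eq:key} holds with $\delta=0$, and it gives $\Lambda\le\frac14$. This is impossible, because here $\Lambda=1$. We record both conclusions.

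\begin{thm}\label{thm:limit}
Under the hypotheses of Theorem \ref{thm:finite}, fix $K\ge K_0$.
\begin{itemize}
\item[(i)] Let $\tau_N\to0$, $N\tau_N\to\infty$ and $\varepsilon_N\to0$. Every sequence of decentralized $\varepsilon_N$-Nash equilibria for $g_{\tau_N}$ has a subsequence along which $\mE\sup_t\cW(\mu^N_t,\mu_t)\to0$, where $\mu$ is the flow of a planning equilibrium. In particular, a target admits a planning equilibrium if and only if it is reachable.
\item[(ii)] If $g(\cdot,\mu)=g_0(\cdot,\mu)$ for all $\mu\ne\rho_1$, every mean-field equilibrium for $g$ ends at $\rho_1$.
\end{itemize}
\end{thm}

\section{Matched noise and zero noise}\label{sec:onto}
When $\sigma=B$ or $\sigma=0$, reachability is explicit, and the terminal constraint can be replaced by a cost $\psi(x)$. For a frozen flow $\mu$, write
\[
F=\int_0^1\Big(\tfrac12|x-\bar x_{\mu_t}|_Q^2+f(t,x,\mu_t)\Big)dt .
\]
With $s=1+|x|_*$, we have $F\le Cs^2$ and $F^-=o(s^2)$. Constants may now depend on $\mu$.

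\subsection{Matched noise}\label{sec:matched}
Let $\sigma=B$. Denote relative entropy by $H$, and the law of $(x_0,w)$ by $R$. The state is a function of $(x_0,\zeta)$, where $\zeta=w+\int_0^\cdot u\,dt$. We use two known results.

The first is F\"ollmer's representation \cite{Fol,Leh}. The law $\Pi$ of $(x_0,\zeta)$ under any strategy satisfies $H(\Pi|R)\le\frac12\|u\|^2$. Conversely, every $\Pi$ with first marginal $\rho_0$ and $H(\Pi|R)<\infty$ comes from a strategy for which equality holds.

The second describes Schr\"odinger bridges \cite{Csi,RT}; see also \cite[Theorem 2.1]{Nut}. Let $\gamma$ be a probability measure equivalent to $\rho_0\otimes\rho_1$, with $H(\rho_0\otimes\rho_1|\gamma)<\infty$. Then $H(\cdot|\gamma)$ has a unique minimizer $\pi$ among the couplings of $\rho_0$ and $\rho_1$. Its density is $e^{\alpha(x)-\psi(y)}$ for measurable real functions $\alpha,\psi$, and $H(\rho_0\otimes\rho_1|\pi)<\infty$. It follows that $\alpha(x)-\psi(y)$ is integrable for $\rho_0\otimes\rho_1$, being the difference of two integrable log-densities. By Fubini's theorem, $\alpha\in L^1(\rho_0)$ and $\psi\in L^1(\rho_1)$.

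We first check that $\rho_1$ is reachable exactly when it has a density with
\begin{equation}\label{eq:entropy}
\int|x|^2\rho_1\,dx<\infty,\qquad\int\rho_1\log\rho_1\,dx<\infty .
\end{equation}
Under $R$, the end points of the isolated agent have law $\gamma_0=\rho_0(dx)\,\cN[\Phi(1,0)x,M](dy)$. If \eqref{eq:entropy} holds, then $H(\rho_0\otimes\rho_1|\gamma_0)<\infty$. Reweighting $R$ by the corresponding density gives a strategy that reaches $\rho_1$ with independent end points. Conversely, the end-point law of any strategy has finite second moments and finite entropy relative to $\gamma_0$. It therefore has finite entropy relative to $\rho_0\otimes\cN[0,I]$, and \eqref{eq:entropy} follows by taking the second marginal.

Assume \eqref{eq:entropy}, and let $(\mu,u)$ be a planning equilibrium, with law $\Pi$. Put $Z=\mE_R\{e^{-F}|x_0\}$ and $R^\mu=Z^{-1}e^{-F}R$. Jensen's inequality and Fernique's theorem give
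\[
|\log Z|+\log\mE_{R^\mu}\{e^{F^-}|x_0\}\le C(1+|x_0|^2).
\]
Let $\Pi'$ have first marginal $\rho_0$. If $H(\Pi'|R^\mu)<\infty$, the entropy inequality shows that $F^-\in L^1(\Pi')$, whence $H(\Pi'|R)<\infty$. If $H(\Pi'|R)<\infty$, then $\Pi'$ comes from a strategy, so $F\in L^1(\Pi')$ and
\[
H(\Pi'|R)+\mE_{\Pi'}F=H(\Pi'|R^\mu)-\int\log Z\,d\rho_0 .
\]
Thus $\Pi$ minimizes $H(\cdot|R^\mu)$ subject to the two marginal constraints, and $H(\Pi|R)=\frac12\|u\|^2$.

Since $b$ has at most linear growth, Girsanov's theorem shows that the end-point law of $R^\mu$ is equivalent to $\rho_0\otimes dx$. The product $\rho_0\otimes\rho_1$ has finite entropy relative to it. To see this, take the strategy with independent end points found above, and convert it to a strategy for \eqref{eq:frozen} by solving \eqref{eq:convert} for $u$. Now apply the bridge theorem to the normalized restriction of this end-point law to $\mR^n\times\{\rho_1>0\}$, and set $\psi=+\infty$ on $\{\rho_1=0\}$. The chain rule for entropy gives
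\[
\frac{d\Pi}{dR^\mu}=e^{\alpha(x_0)-\psi(x(1))},
\]
with the normalizing constant absorbed in $\alpha$. Let $u'$ be any strategy, with state $x'$ and law $\Pi'$, such that $\mE\psi^+(x'(1))<\infty$. Then $\Pi'\ll\Pi$, and expanding $H(\Pi'|\Pi)$ gives
\begin{equation}\label{eq:gap}
I_\mu(u')+\mE\psi(x'(1))\ge I_\mu(u)+\mE\psi(x(1))+H(\Pi'|\Pi).
\end{equation}
Equality holds when $\frac12\|u'\|^2=H(\Pi'|R)$. In particular, $(\mu,u)$ is a mean-field equilibrium for $\psi$.

For matched noise, a single cost serves all large populations and the limiting model. Define
\begin{equation}\label{eq:single}
g(x,\mu)=\begin{cases}\psi(x),&\mu=\rho_1,\\ g_{\tau(\mu)}(x,\mu),&\mu\ne\rho_1,\end{cases}
\qquad \tau(\mu)=K^3\sup_y\mu(\{y\}).
\end{equation}
The terminal law of a mean-field equilibrium has a density, so there $\tau=0$. In the finite game, $x_i-x_j$ solves a linear equation with matrix $A-\bar A/(N-1)$. It is driven through $B$ by $w_i-w_j$ and by a drift of finite energy. For $K$ large and $N\ge K^3$, its Gramian is close to $M$ and hence invertible. The entropy bound above then shows that $x_i(1)-x_j(1)$ has a density. Under every profile the terminal states are therefore almost surely distinct, and $\tau(\mu^N_1)=K^3/N$.

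\subsection{Zero noise}
Let $\sigma=0$. The reachable targets are those with finite second moment. Indeed, an agent can draw $x_1\sim\rho_1$ at time zero and use the control $L^*M^{-1}(x_1-\Phi(1,0)x_0)$.

Let $(\mu,u)$ be a planning equilibrium. Define $\mathfrak c(x_0,x_1)$ as the infimum of $\frac12\|h\|^2+F$ over the controls $h\in L^2$ that join $x_0$ to $x_1$ in \eqref{eq:frozen}. This functional is at least $\frac14\|h\|^2-C(1+|x_0|^2)$. The path converges uniformly when $x_0$ converges and $h$ converges weakly. Hence the infimum is attained and $\mathfrak c$ is lower semicontinuous. Using \eqref{eq:convert} for the upper bound, we find $|\mathfrak c|\le C(1+|x_0|^2+|x_1|^2)$.

By measurable selection of minimizers, each coupling $\pi'$ of $\rho_0$ and $\rho_1$ is realized by a strategy of cost $\int\mathfrak c\,d\pi'$. The end-point law $\pi$ of $u$ is therefore an optimal transport plan, and $I_\mu(u)=\int\mathfrak c\,d\pi$. For a lower semicontinuous cost with these integrable bounds, the Kantorovich dual problem has a solution \cite[Theorem 5.10]{Vil}. That is, there are $\alpha\in L^1(\rho_0)$ and $\psi\in L^1(\rho_1)$, with values in $[-\infty,\infty)$ and $(-\infty,\infty]$, such that
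\[
\alpha(x_0)\le\mathfrak c(x_0,x_1)+\psi(x_1)
\]
everywhere, with equality $\pi$-almost everywhere. Under the terminal cost $\psi$, every strategy thus costs at least $\int\alpha\,d\rho_0$, and $u$ attains this value.

In both cases, put $g(\cdot,\rho_1)=\psi$ and $g=g_0$ elsewhere, or use \eqref{eq:single} when $\sigma=B$. Theorem \ref{thm:limit}(ii) excludes the equilibria that miss the target. Since reachability is necessary by \eqref{eq:convert}, we have the following characterization.

\begin{thm}\label{thm:onto}
Assume the hypotheses of Section \ref{sec:formulation}, with (A) or (B), and let $\sigma=B$ or $\sigma=0$. For a probability distribution $\rho_1$, the following are equivalent.
\begin{itemize}
\item[(i)] $\rho_1$ has finite second moment and, if $\sigma=B$, a density with $\int\rho_1\log\rho_1\,dx<\infty$.
\item[(ii)] Some terminal cost $\psi(x)$ has a mean-field equilibrium ending at $\rho_1$.
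\item[(iii)] Some terminal cost $g(x,\mu)$, not required to be continuous, has a mean-field equilibrium, and all its mean-field equilibria end at $\rho_1$.
\end{itemize}
If $\sigma=B$ and (i) holds, then for $K$ large the cost \eqref{eq:single} satisfies (iii). For every $N\ge K^3$, this same cost has a decentralized Nash equilibrium, and every such equilibrium satisfies $\mE D(\mu^N_1)^2\le3K^3/N$.
\end{thm}

\section{Linear case}\label{sec:linear}
Let $b=f=0$. We first show that the assumption on $\bar M$ is necessary, so we do not impose it yet. In a mean-field equilibrium, add to the control a deterministic term $\theta r$ with $Lr=0$. The terminal state does not change. As $x-\bar x_{\mu_t}$ is centered, the cost changes by $\theta\langle\mE u,r\rangle+O(\theta^2)$. Hence $\mE u$ is orthogonal to $\ker L$, and the equation for the mean gives the next statement.

\begin{prop}\label{prop:necessary}
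Let $b=f=0$, with any $\bar M$, $\sigma$ and $g$. In every mean-field equilibrium, $\mE u=L^*p$ for some $p\in\mR^n$, and $\bar x_{\mu_1}=\bar\Phi(1,0)\bar x_{\rho_0}+\bar Mp$. If $\bar M$ is singular, the attainable means lie in a proper affine subspace.
\end{prop}

Now let $\sigma=B$, let $\bar M$ be invertible, and assume \eqref{eq:entropy}. Consider the centered problem of minimizing $\hat I(a)=\frac12\|a\|^2+\frac12\mE\int|z|_Q^2dt$ subject to
\[
dz=(Az+Ba)dt+B\,dw,\qquad z(0)=x_0-\bar x_{\rho_0},\qquad z(1)+\bar x_{\rho_1}\sim\rho_1 .
\]
The bridge construction of Section \ref{sec:matched}, with a frozen flow of mean zero, supplies a minimizer $\hat a$, its law $\hat\Pi$, and a cost $\hat\psi$ for which \eqref{eq:gap} holds. As observed in \cite{CGP}, $\mE\hat a=0$, since subtracting the mean control preserves the end points and would otherwise lower the cost. Set
\begin{equation}\label{eq:CGP}
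g(x,\mu)=\hat\psi(x-\bar x_\mu)-p\cdot x,\qquad p=\bar M^{-1}\big(\bar x_{\rho_1}-\bar\Phi(1,0)\bar x_{\rho_0}\big).
\end{equation}
For $Q=0$, this is the cost of \cite{CGP} up to a constant.

Suppose that the mean $y$ of the frozen flow solves $\dot y=(A+\bar A)y+Bh$ with $y(0)=\bar x_{\rho_0}$. Under the control $h+a$, the process $z=x-y$ follows the centered dynamics. Up to a constant, the total cost is
\begin{equation}\label{eq:split}
\hat I(a)+\mE\hat\psi(z(1))+\langle h-L^*p,\mE a\rangle .
\end{equation}
Thus $L^*p+\hat a$ is an equilibrium, and it ends at $\rho_1$.

Conversely, given any equilibrium $u$, take $h=\mE u$ and $a=u-h$. The last term of \eqref{eq:split} vanishes for both $a$ and $\hat a$. By \eqref{eq:gap}, $a$ has law $\hat\Pi$ and the same cost as $\hat a$. It remains to identify $h$.

Put $Y=\int_0^1(h-L^*p)\cdot d\zeta$, whose expectation is the last term of \eqref{eq:split}. Consider the laws $(1+s\phi)\hat\Pi$, where $\phi$ is bounded, $\mE_{\hat\Pi}\{\phi|x_0\}=0$, and $|s|$ is small. By the equality case of \eqref{eq:gap}, they change the cost by $s\mE_{\hat\Pi}\{\phi Y\}+O(s^2)$. So $\mE_{\hat\Pi}\{\phi Y\}=0$ for all such $\phi$, which means that $Y$ is $\hat\Pi$-almost surely a function of $x_0$. But $\hat\Pi\ll R$, and under $R$ the variable $Y$ is independent of $x_0$ and Gaussian with variance $\|h-L^*p\|^2$. Therefore $h=L^*p$.

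\begin{thm}\label{thm:unique}
Let $b=f=0$ and $\sigma=B$, let $M$ and $\bar M$ be invertible, and let $\rho_1$ satisfy \eqref{eq:entropy}. The cost \eqref{eq:CGP} has a mean-field equilibrium ending at $\rho_1$, and all its mean-field equilibria give the state process the same law.
\end{thm}

\section{Examples}\label{sec:examples}
\subsection{Linear growth of the interaction}
Take $n=2$, $B=\sigma=I$, $Q=0$, $b=f=0$ and
\[
A=2\pi\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\bar A=-A .
\]
Then $M=I$ and $\bar M=\int_0^1e^{A^\top(1-t)}dt=0$. By Proposition \ref{prop:necessary}, every mean-field equilibrium ends with mean $\bar x_{\rho_0}$, whatever the terminal cost. The same limiting model is obtained with $\bar A=0$ and $b=-A\bar x_\mu$. In that form, every hypothesis of (A) and of (B) holds except the growth bound on $b$. Thus sublinear growth cannot be replaced by linear growth in Theorem \ref{thm:onto}.

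\subsection{Dependence of the cost on the distribution}
Take $n=1$, $A=Q=0$, $B=\sigma=1$ and $b=f=0$. Let $\bar A=\lambda>0$ solve $e^\lambda-1=2\lambda$, so that $\bar M=2$. The marginals are
\[
\rho_0=\cN[0,1],\qquad\rho_1=\cN[0,6].
\]
Consider first the cost $\psi(x)=-x^2/4$. For $k\in\mR$, freeze the mean $y(t)=k(e^{\lambda t}-1)/\lambda$. Then $\lambda\int_0^1y\,dt=k$, so $x(1)=x_0+k+\zeta(1)$. Conditionally on $x_0$, the optimal law $\Pi_k$ is proportional to $e^{x(1)^2/4}R$, which gives $x(1)$ the conditional law $\cN[2(x_0+k),2]$. Given its end point, $\zeta$ is still a Brownian bridge, so $\mE\zeta(t)=kt$. Hence $\frac d{dt}\mE x=\lambda y+k=\dot y$. Each $k$ therefore yields an equilibrium, and it ends at $\cN[2k,6]$.

Now let $g(x)$ be any cost that has an equilibrium ending at $\rho_1$. By Proposition \ref{prop:necessary}, the mean of this equilibrium vanishes identically. It minimizes the energy among the strategies that reach $\rho_1$, so its law is $\Pi_0$. The perturbation used in Section \ref{sec:linear} shows that $g(x(1))+x(1)^2/4$ is almost surely a function of $x_0$. The pair $(x_0,x(1))$ has a positive density, so $g-\psi$ is constant almost everywhere. All terminal laws have densities, so $g$ and $\psi$ have the same equilibria.

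Thus every distribution-independent cost that attains $\rho_1$ also has a continuum of equilibria that miss it. By Theorem \ref{thm:unique}, the cost \eqref{eq:CGP} has none. Dependence on the distribution is therefore needed for uniqueness, as \cite{CGP} suspected it might be.

\section{Conclusion}\label{sec:conclusion}
Under the growth conditions of Section \ref{sec:formulation}, the Gramian condition of the linear theory suffices to steer a population with nonlinear interactions. An explicit terminal cost does so in every decentralized equilibrium of a large finite game, at the sampling rate. Our finite-population results do not cover closed-loop strategies or agents who observe each other. In the nonlinear model we determine the terminal law of all equilibria, but not their intermediate flow. We also leave open whether, for a general noise channel, a planning equilibrium is always induced by a cost $\psi(x)$.

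\end{document}
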